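\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TT}{T\mathcal{T}}
\newcommand{\HT}{H\mathcal{T}}
\newcommand{\down}{{\downarrow}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tns}{TNS}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

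\title{The Hackbusch Problem for Arbitrary Binary Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tensor format, Tensor network variety, Containment exponent, Hackbusch Conjecture}

\begin{document}

\begin{abstract}
Garz\'on Mora and Haase introduced containment exponents in order to compare the tensor network varieties of two full binary trees on $n$ leaves, with leaf spaces of unrestricted dimension. We study the least such exponent when, as in Hackbusch's conjecture, the matching of the leaves may be chosen freely. For large $n$, any two trees admit a matching with exponent below $1.09\log_3 n$. Conversely, for \emph{every} target tree there is a source tree for which all matchings have exponent at least $(1-o(1))\log_3 n$. The constant $1$ is attained by the train track tree, which is therefore an asymptotically optimal target in the worst case. We also answer a question of Garz\'on Mora and Haase: for a fixed matching, their covering bound can be $n/2$ while the least exponent is $3$.
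\end{abstract}

\maketitle

\section{Introduction}

A tensor with many factors is usually stored in a \emph{tensor format}, given by a binary tree whose leaves are the factors and by a rank bound $r$. The tensors that can be stored in this way form a tensor network variety. Passing from a source tree to a target tree has a price: the rank bound must be raised to some power $r^c$ before the second variety contains the first.

Hackbusch~\cite{Hac12} conjectured that this price is high for the passage from the hierarchical format to the train track format, however the leaves are matched. Buczy\'nska, Buczy\'nski and Micha\l{}ek~\cite{BBM15} proved that the best exponent on $2^k$ leaves is $\lceil k/2\rceil$. Buczy\'nska~\cite{Buc18} treated almost perfect source trees, and computed all generic flattening ranks for constant rank bounds. Garz\'on Mora and Haase~\cite{GH26} then defined containment exponents for arbitrary pairs of trees with matched leaves. They proved that $\lfloor n/2\rfloor$ is always an exponent, refined this by covering arguments, and asked whether their covering bound is tight.

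It is known that any binary tree can be converted to a suitably ordered train track with exponent $O(\log n)$; see~\cite[\S2.6]{CC26}, and~\cite{CMS26} for bounds in terms of cutwidth. A train track can in turn be converted to any plane tree with exponent $2$~\cite[Theorem~4.6]{GH26}. With the best ordering, this detour gives the exponent $2\log_3n+O(1)$ for every pair of shapes. The unbounded lower bounds in~\cite{BBM15,Buc18} have the train track as their target. They leave open whether some better target could receive all other formats with a bounded exponent.

We show that there is no such target, and we determine the worst case for each target up to nine percent. Write $\E^*(\T,\T')$ for the least exponent of $\T$ in $\T'$ over all matchings of the leaves, with no restriction on the dimensions of the leaf spaces. Theorem~\ref{thm:main} states that every full binary tree $\T'$ on $n$ leaves satisfies
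\[
(1-o(1))\log_3 n\ \le\ \max_{\T}\E^*(\T,\T')\ \le\ (1.0862\ldots+o(1))\log_3 n .
\]
The lower bound is a Hackbusch-type statement for every target. Its constant is sharp, because the train track attains it. The upper bound nearly halves the cost of the detour through the train track. We do not know whether its constant is sharp.

For a fixed matching, the least exponent follows from Buczy\'nska's rank formula. We record this first, and use it to answer the tightness question of~\cite{GH26} in the negative. The paper closes with two open questions.

\section{Tensor Formats and Cuts}

We fix notation, mostly that of~\cite{GH26}, and recall how flattening ranks are read off from a tree.

\subsection{Trees and Their Varieties}
A \emph{tree} is a full binary rooted tree $\T$ with a set $\Lv$ of $n\ge2$ leaves. The set of leaves below a vertex $v$ is denoted by $\down v$. These \emph{descendant sets} and their complements are the \emph{doad sets} of $\T$. The \emph{hierarchical tree} $\HT_k$ is the perfect tree on $2^k$ leaves. The \emph{train track tree} $\TT_n$ has the leaves $1,\dots,n$, and its descendant sets are the singletons and the initial intervals. For integers $x\le y$ we write $(x,y]=\{x+1,\dots,y\}$.

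Let $(V_\ell)_{\ell\in\Lv}$ be finite dimensional vector spaces over a field. For $t\in\bigotimes_\ell V_\ell$ and $S\subseteq\Lv$, let $\rk_S t$ be the rank of $t$ as an element of $(\bigotimes_{\ell\in S}V_\ell)\otimes(\bigotimes_{\ell\notin S}V_\ell)$.

\begin{definition}
Let $f$ assign a positive integer to each vertex of $\T$. The variety $\tns(\T,f)$ consists of the tensors $t$ that admit subspaces $U_v\subseteq\bigotimes_{\ell\in\down v}V_\ell$ such that $\dim U_v\le f_v$, the space at the root contains $t$, and $U_v\subseteq U_{v_0}\otimes U_{v_1}$ whenever $v$ has the children $v_0,v_1$. If $f$ is constant equal to $r$, we write $\tns(\T,r)$.
\end{definition}

\begin{prop}[{\cite[Proposition~2.6]{BBM15}}]\label{prop:outer}
A tensor $t$ lies in $\tns(\T,f)$ if and only if $\rk_{\down v}t\le f_v$ for all vertices $v$.
\end{prop}

\subsection{Cuts and Flattening Ranks}

\begin{definition}
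A \emph{colouring for} $S\subseteq\Lv$ is a $0/1$-colouring of the vertices of $\T$ in which the leaves of colour $1$ are exactly those in $S$. The \emph{cut number} $\lambda(S)=\lambda_\T(S)$ is the least number of bichromatic edges in such a colouring.
\end{definition}

Adding colourings modulo $2$ shows that
\begin{equation}\label{eq:subadd}
\lambda(S\sd S')\le\lambda(S)+\lambda(S').
\end{equation}
The next result is due to Buczy\'nska; see also~\cite[Theorem~3.8]{CFSSM16} for general graphs. We include the short argument, which works over any field.

\begin{prop}[{\cite[Theorems~3.15 and~3.16]{Buc18}}]\label{prop:rank}
Every $t\in\tns(\T,r)$ satisfies $\rk_St\le r^{\lambda(S)}$. If $\dim V_\ell\ge r$ for all $\ell$, equality holds for some $t$.
\end{prop}

\begin{proof}
After choosing bases of the spaces $U_v$, the tensor $t$ is a sum, over one index per edge, of products with one factor per vertex. Each index takes at most $r$ values. Fix the indices on the bichromatic edges of an optimal colouring. The remaining sum is the product of a tensor on $S$ and a tensor on $\Lv\setminus S$. This gives the inequality.

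By Menger's theorem, there are $\lambda(S)$ edge-disjoint paths from $S$ to $\Lv\setminus S$. Their ends are distinct leaves. Put a matrix of rank $r$ on the two ends of each path and a nonzero vector on each remaining leaf, and let $t$ be the tensor product of all of these. Each edge separates at most one of the pairs, so $t\in\tns(\T,r)$. The set $S$ separates all pairs, so $\rk_St=r^{\lambda(S)}$.
\end{proof}

\section{Least Containment Exponents}

\subsection{Exponents for a Fixed Matching}
Let $\T$ and $\T'$ have the same leaves. Following~\cite[Definition~3.1]{GH26}, a number $e>0$ is a \emph{containment exponent} for $\T$ in $\T'$ if the following holds for all $f,f'$ and all $c>e$: once $r$ is large enough, $\tns(\T,rf)\subseteq\tns(\T',\lfloor r^cf'\rfloor)$ for every choice of the spaces $V_\ell$.

\begin{prop}\label{prop:exact}
The least containment exponent for $\T$ in $\T'$ is
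\[
\E(\T,\T')=\max\{\lambda_\T(\down v)\mid v\text{ a vertex of }\T'\}.
\]
Moreover, $\tns(\T,r)\subseteq\tns(\T',r')$ holds if $r'\ge r^{\E(\T,\T')}$. The converse is true when $\dim V_\ell\ge r$ for all $\ell$.
\end{prop}

\begin{proof}
The last two assertions follow from Propositions~\ref{prop:outer} and~\ref{prop:rank}, and they exclude smaller exponents. If $c>\E(\T,\T')$, then $(r\max f)^{\E(\T,\T')}\le r^c$ for large $r$. So $\E(\T,\T')$ is an exponent.
\end{proof}

The covering bound of~\cite[Lemma~2.11]{GH26} is the least $c$ such that, for every descendant set of $\T'$, the set or its complement is a union of at most $c$ doad sets of $\T$. Question~6.1 of that paper asks whether this bound is always tight. It is not.

\begin{example}\label{ex:gap}
Let $n=2m+2$ with $m\ge2$, let $\T=\TT_n$, and let $\T'$ be the train track with leaves in the order
\[
1,\quad m+2,\dots,2m+1,\quad 2,\dots,m+1,\quad n .
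\]
Each descendant set of $\T'$ is a symmetric difference of at most three initial intervals of $\T$, so $\E(\T,\T')\le3$ by~\eqref{eq:subadd}. The descendant set $S=\{1\}\cup(m+1,2m+1]$ separates the pairs $\{1,2\}$, $\{m+1,m+2\}$ and $\{n-1,n\}$, which are joined by edge-disjoint paths of $\T$. Hence $\E(\T,\T')=3$. But the only nonempty doad sets of $\T$ inside $S$ or inside its complement are singletons. So the covering bound is $n/2$.
\end{example}

\subsection{Exponents for the Best Matching}
For a prescribed matching, the general bound $\lfloor n/2\rfloor$ of~\cite[Proposition~3.2]{GH26} cannot be lowered, since the set of odd leaves of $\TT_n$ has this cut number. The situation changes when the matching may be chosen.

\begin{definition}
For trees $\T,\T'$ on $n$ leaves, $\E^*(\T,\T')$ is the minimum of $\E(\T,\T')$ over all $n!$ identifications of the two leaf sets.
\end{definition}

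We can now state our main result. Put
\[
\gamma=\frac{6\log 3}{\log 432}=1.0862\ldots
\]

\begin{theorem}\label{thm:main}
The following hold for full binary trees on $n$ leaves. The error terms refer to $n\to\infty$ and do not depend on the trees.
\begin{enumerate}
\item[(a)] For every $\T'$ there is a $\T$ with
\[
\E^*(\T,\T')\ge\log_3n-O\big(\sqrt{\log n\,\log\log n}\big).
\]
\item[(b)] For all $\T$ and $\T'$ we have $\E^*(\T,\T')\le(\gamma+o(1))\log_3n$.
\item[(c)] For all $n\ge2$ we have $\max_\T\E^*(\T,\TT_n)=\lfloor\log_3(3n/2)\rfloor$.
\end{enumerate}
In particular, $\min_{\T'}\max_{\T}\E^*(\T,\T')=(1+o(1))\log_3n$.
\end{theorem}

Parts (a) and (b) are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Part (c), proved in Section~\ref{sec:tt}, is a variant of classical facts on linear layouts of trees; it shows that (a) is sharp. Proposition~\ref{prop:exact} turns the theorem into a statement for each individual rank.

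\begin{corollary}
Let $\eps>0$, let $n$ be large in terms of $\eps$, and let $\T'$ be a tree on $n$ leaves. Every tree $\T$ on $n$ leaves has a matching with $\T'$ such that
\[
\tns(\T,r)\subseteq\tns\big(\T',r^{\lfloor1.09\log_3n\rfloor}\big)\qquad\text{for all }r.
\]
There is also a tree $\T$ with the following property. If $\dim V_\ell\ge r\ge2$ for all $\ell$, and $\tns(\T,r)\subseteq\tns(\T',r')$ for some matching, then $r'\ge r^{(1-\eps)\log_3n}$.
\end{corollary}

\section{Comparison with Train Track Networks}\label{sec:tt}

We order the leaves of the source tree by removing paths recursively. The construction has a parameter $R\in\{2,3,\dots\}\cup\{\infty\}$. Part (c) uses $R=\infty$, and Section~\ref{sec:upper} uses finite $R$.

\subsection{Ordering the Leaves}\label{sec:parts}
Suppress the root of $\T$, so that all inner vertices have degree three. This does not change $\lambda$. For nonempty $Q\subseteq\Lv$, let $\T_Q$ be the smallest subtree containing $Q$, and let $\partial(Q)$ be the number of edges of $\T$ with exactly one end in $\T_Q$. Giving colour $0$ to all vertices outside $\T_Q$ shows that
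\begin{equation}\label{eq:restrict}
\lambda(X)\le\lambda_{\T_Q}(X)+\partial(Q)\qquad\text{for }X\subseteq Q.
\end{equation}

We define a nested family of sets, called \emph{parts}, starting from the part $\Lv$. In a part $Q$ with $|Q|\ge2$ we choose a path between two leaves of $\T_Q$ and delete its edges from $\T_Q$. The nonempty intersections of $Q$ with the components are the \emph{children} of $Q$. They are ordered along the path. The path is chosen as follows.

\begin{itemize}
\item If $\partial(Q)<2R$, we call $Q$ \emph{regular}. For $|Q|=2$ there is only one path. Otherwise, take a vertex of degree three in $\T_Q$ whose branches each contain at most $|Q|/2$ leaves. The path runs from this vertex into two largest branches, and at each branching it continues to a side with the most leaves.
\item If $\partial(Q)=2R$, take a vertex of $\T_Q$ whose removal leaves components that each meet at most $R$ of the $2R$ outgoing edges. Use any path between leaves through this vertex.
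\end{itemize}

Both vertices exist, as centroids for suitable weights. For a child $Q'$ of $Q$, exactly one edge leaving $\T_{Q'}$ belongs to $\T_Q$. So $\partial(Q')\le\partial(Q)+1$ in the first case and $\partial(Q')\le R+1$ in the second. The construction therefore has two properties.

\begin{enumerate}
\item[(P1)] Every part has $\partial(Q)\le2R$. Among any $R$ consecutive generations of a chain of parts, at most one part is not regular.
\item[(P2)] If $Q'$ is a child of a regular part $Q$ and $|Q'|\ge2$, then $Q$ has at least $|Q'|$ elements on each side of $Q'$. In particular, $|Q|\ge3|Q'|$.
\end{enumerate}

Number the leaves $1,\dots,n$ so that every part is an interval and its children appear in their order. A point $x\in\{0,\dots,n\}$ \emph{splits} $Q$ if $x,x+1\in Q$. The parts split by $x$ form a chain of consecutive generations.

\begin{lemma}\label{lem:prefix}
For every part $Q$, the number $\lambda_{\T_Q}(Q\cap(0,x])$ is at most the number of parts $Q'\subseteq Q$ split by $x$.
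\end{lemma}

\begin{proof}
We use induction on $|Q|$, and may assume that $x$ splits $Q$. If $x$ lies between two children, one bichromatic edge on the chosen path suffices. Otherwise $x$ splits a child $Q'$. Extend an optimal colouring of $\T_{Q'}$ to the component containing it, without creating bichromatic edges. Give colour $1$ to the earlier components and colour $0$ to the later ones. This adds one bichromatic edge, on the path.
\end{proof}

\subsection{The Worst Source for the Train Track}
The lower bound below is the three-branch argument familiar from graph searching~\cite{Par78}. It also appears in~\cite[Lemma~4.5]{Buc18}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The number $\E^*(\T,\TT_n)$ is the minimum, over all orders of the leaves, of the largest cut number of an initial interval. Take the order above with $R=\infty$. If a point splits $d\ge1$ parts, then $n\ge2\cdot3^{d-1}$ by (P2). Lemma~\ref{lem:prefix} gives the upper bound.

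Let $F_1$ be the tree on two leaves, and form $F_{d+1}$ by attaching a copy of $F_d$ at each leaf of a tree on three leaves. We claim that every order of the leaves of $F_d$ has an initial interval with cut number at least $d$. This is clear for $d=1$. Given an order for $F_{d+1}$, choose for each copy of $F_d$ an initial interval that forces $d$ bichromatic edges inside that copy. Number the copies so that these intervals satisfy $I_1\subseteq I_2\subseteq I_3$. The first copy has a leaf in $I_2$, and the third has a leaf outside $I_2$. The path between these leaves avoids the second copy, so $\lambda(I_2)\ge d+1$.

The claim persists in any tree containing $F_d$ as the subtree below a vertex. Such a tree on $n$ leaves exists whenever $n\ge2\cdot3^{d-1}$.
\end{proof}

\section{Non-Containment in Arbitrary Networks}\label{sec:lower}

We use only one feature of the target: the size $k$ of a suitable descendant set. We construct a source in which \emph{all} sets of $k$ leaves have a large cut number.

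\subsection{Ternary Sums}
Ternary trees are hard to bisect because $1/2=0.111\ldots$ in base three. This idea is known; see~\cite[Appendix~A]{GKPRW}, and~\cite{BC} for related isoperimetric bounds. We need it in the following form.

\begin{lemma}\label{lem:ternary}
Let $y$ be a sum of at most $c$ terms $\pm d\,3^{-h}$ with $d\in\{1,2\}$ and $h\ge1$. Then $\dist(y,\frac12+\Z)\ge\frac12\,3^{-c}$.
\end{lemma}

\begin{proof}
We work modulo $\Z$. Two terms with the same $h$ can be replaced by at most one term, unless their sum is $\pm4\cdot3^{-h}$. In that case we replace them by $\pm(3^{1-h}+3^{-h})$. Integer terms are dropped. These steps do not increase the number of terms, and they decrease $\sum(d+1)$. So we may assume that the exponents $h$ are distinct.

Let $j\le c+1$ be the least positive integer that is not among them. The terms with $h<j$ add up to a multiple of $3^{1-j}$, which has distance at least $\frac123^{1-j}$ from $\frac12+\Z$. If $j=c+1$, there are no further terms and we are done. Otherwise, the further terms contribute at most $2\sum_{h>j}3^{-h}=3^{-j}$ in absolute value. The distance is then at least $\frac123^{-j}\ge\frac123^{-c}$.
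\end{proof}

\subsection{A Source for Each Cardinality}
For a general ratio $k/n$ we stack several layers of ternary trees. Each layer starts from a number $q$ of vertices for which $qk/n$ is close to a half-integer, so that Lemma~\ref{lem:ternary} applies anew.

\begin{prop}\label{prop:hard}
Let $k\ge1$ and $M=n/k\ge6$. There is a tree $\T$ on $n$ leaves in which the cut number $c$ of any set of $k$ leaves satisfies
\[
3^c\,(6c+1)^{\log n/\log(M/2)}\ \ge\ \frac{n}{2M^2}.
\]
\end{prop}

\begin{proof}
Call an integer $q$ \emph{admissible} if $\dist(q/M,\frac12+\Z)\le\frac1{2M}$. Every closed real interval of length $M+1$ contains an admissible integer. Start from $n$. As long as the current number $q$ exceeds $2M^2$, replace it by an admissible integer in $[q/M,2q/M]$. This produces $q_0<\dots<q_m=n$, where $q_0,\dots,q_{m-1}$ are admissible and
\[
q_0\le2M^2,\qquad u_i:=\frac{q_{i+1}}{q_i}\in[M/2,M],\qquad m\le\frac{\log n}{\log(M/2)}.
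\]

We build trees $\T_i$ on the leaf sets $X_i=\{1/q_i,2/q_i,\dots,1\}$, such that each descendant set consists of consecutive points. Let $\T_0$ be any such tree. To obtain $\T_{i+1}$, consider a leaf $p/q_i$ of $\T_i$ and the real interval $I=(\frac{p-1}{q_i},\frac p{q_i}]$. Take $I$, all half-open intervals obtained from it by repeated trisection, and the initial two thirds of each of these. Their nonempty intersections with $X_{i+1}$ are the descendant sets of a full binary tree. We attach this tree by identifying its root with the leaf $p/q_i$. Finally, put $\T=\T_m$.

Write $|v|_i$ for the number of leaves below $v$ in $\T_i$. A half-open subinterval of $(0,1]$ of length $\alpha$ contains $\alpha q_{i+1}$ points of $X_{i+1}$, up to an error of at most $1$. So $|v|_{i+1}$ is within $1$ of $u_i|v|_i$ if $v$ belongs to $\T_i$. For every other vertex of $\T_{i+1}$, it is within $1$ of $u_i\,d\,3^{-h}$ for some $d\in\{1,2\}$ and $h\ge1$.

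Let $\chi$ be a colouring of $\T$ with $k$ leaves of colour $1$ and with $c$ bichromatic edges. Let $c_i$ of these edges lie in $\T_{i+1}$ but not in $\T_i$. Let $N_i$ be the number of leaves of $\T_i$ of colour $1$. Telescoping along the paths from the root gives
\[
N_i=\chi(\mathrm{root})\,q_i+\sum_{v}\big(\chi(v)-\chi(\text{parent of }v)\big)\,|v|_i ,
\]
where $v$ runs over the non-root vertices of $\T_i$. Comparing this identity for $i$ and $i+1$, we find a sum $y_i$ of $c_i$ terms $\pm d\,3^{-h}$ with $|N_{i+1}/u_i-N_i-y_i|\le c/u_i$. With $D_i=|N_i-q_i/M|$, this yields
\begin{equation}\label{eq:layer}
\Big|N_i+y_i-\frac{q_i}{M}\Big|\le\frac{D_{i+1}+c}{u_i}.
\end{equation}
We have $D_m=0$, $|y_i|\le c$ and $u_i\ge3$. So descending induction in~\eqref{eq:layer} gives $D_i\le2c$ for all $i$. Since $N_i$ is an integer and $q_i$ is admissible, Lemma~\ref{lem:ternary} and~\eqref{eq:layer} now imply, for $i<m$,
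\[
\tfrac12\,3^{-c_i}\le\frac1{2M}+\frac{3c}{u_i}\le\frac{6c+1}{2u_i}.
\]
Thus $u_i\le(6c+1)3^{c_i}$. Multiplying over $i$ gives $n/q_0\le(6c+1)^m3^c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $n$ be large, and put $x=\sqrt{\ln n\,\ln\ln n}$. Descend from the root of $\T'$, always to a child with the most leaves, until the number $k$ of leaves is at most $ne^{-x}$. Then $M=n/k$ lies in $[e^x,2e^x]$. Let $\T$ be the tree of Proposition~\ref{prop:hard}. Under any matching, some descendant set of $\T'$ is a set of $k$ leaves of $\T$. Let $c$ be its cut number. Either $c>\log_3n$, or the proposition gives
\[
c\ln3\ \ge\ \ln n-2x-\ln8-\frac{\ln n\cdot\ln(6\log_3n+1)}{x-\ln2}\ =\ \ln n-O(x).\qedhere
\]
\end{proof}

\begin{remark}\label{rk:HT}
For a hierarchical target one layer is enough. Use the same construction with $k=n/2$, $q_0=1$ and $q_1=n$. Then~\eqref{eq:layer} and Lemma~\ref{lem:ternary} give $2c\,3^c\ge n$. So this source has exponent at least $\log_3n-\log_3(2\log_3n)$ in the hierarchical format, under every matching.
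\end{remark}

\section{Containment in Arbitrary Networks}\label{sec:upper}

If we match the order of \S\ref{sec:parts} with the leaves of a plane target, every descendant set becomes an interval. Each of its two ends may contribute $\log_3n$ to the cut number. We first show that a typical end contributes at most about $\frac\gamma2\log_3n$. We then rearrange the order, one scale at a time. At almost all scales, each descendant set will have either two typical ends or only one end that contributes.

\subsection{Intervals and Blocks}
We use the parts of \S\ref{sec:parts} with a finite $R$.

\begin{lemma}\label{lem:interval}
\begin{enumerate}
\item[(i)] For $1\le\alpha\le\beta$, a point splits at most $(1+2/R)\log_3(\beta/\alpha)+3$ parts $Q$ with $\alpha<|Q|\le\beta$.
\item[(ii)] For $x<y$ we have $\lambda((x,y])\le\nu(x)+\nu(y)+2R+6$, where $\nu(z)$ is the number of parts of size at most $y-x$ split by $z$.
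\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose there are $d\ge1$ such parts. By (P1), at least $(1-1/R)(d-1)-1$ of the $d-1$ largest are regular. By (P2), this number is at most $\log_3(\beta/\alpha)$. Now use $R/(R-1)\le1+2/R\le2$.

(ii) Let $Q$ be the smallest part containing $(x,y]$. Suppose that $x$ splits $Q$, and let $Q\supset Q_1\supset Q_2\supset\cdots$ be the parts in $Q$ that it splits. By minimality, $y\notin Q_1$. So each $Q_i$ has fewer than $y-x$ elements to the right of $x$. If $Q_3$ exists, then one of $Q_1,Q_2$ is regular, and (P2) gives $|Q_3|<y-x$. Hence $x$ splits at most $\nu(x)+3$ parts in $Q$. The same argument applies to $y$. We conclude by Lemma~\ref{lem:prefix}, by~\eqref{eq:subadd} in $\T_Q$, and by~\eqref{eq:restrict}.
\end{proof}

The constant $\gamma$ comes from the next estimate.

\begin{lemma}\label{lem:typical}
For every $\eps>0$ there are $R\ge25$ and $\delta,C_0>0$ such that the following holds in every tree. Let $\alpha\ge1$ and $\sigma>1$, let $Q_0$ be a part of size at most $\sigma\alpha$, and put $\mu=\lceil(\gamma/2+\eps)\log_3\sigma\rceil$. Then the parts of size greater than $\alpha$ that lie $\mu$ generations below $Q_0$ have total size at most $C_0\,\sigma^{-\delta}|Q_0|$.
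\end{lemma}

\begin{proof}
All sums in this proof run over parts with at least two elements. Let $p>1$ and $g=1/(2^p-1)$. For $0\le x\le\frac12$ we have $x^p+g(1-x)^p\le g$, since the left side is convex and equality holds at both ends. Consider a regular part $Q$ with $|Q|\ge3$, and a branch with $N$ leaves into which its path runs. By induction along the path, the children of $Q$ in that branch satisfy $\sum|Q'|^p\le gN^p$. So if the three branches have relative sizes $a\ge b\ge c$, then
\[
\sum_{Q'\text{ child of }Q}\big(|Q'|/|Q|\big)^p\le g(a^p+b^p)+c^p .
\]
The point $(a,b,c)$ lies in the triangle with vertices $(\frac13,\frac13,\frac13)$, $(\frac12,\frac12,0)$ and $(\frac12,\frac14,\frac14)$. The right side is convex, and it takes the same value at the last two vertices. Hence it is at most
\[
\rho=\max\big\{(2g+1)3^{-p},\ 2g\,2^{-p}\big\}.
\]
For $|Q|=2$ the sum is empty, and for a part that is not regular it is at most $1$.

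Both entries of the maximum equal $1$ at $p=1$. Their logarithmic derivatives there are $-\frac13\ln432$ and $-\frac13\ln512$. So if we write $\rho=3^{-(p-1)\beta}$, then $\beta\to2/\gamma$ as $p\to1$. Fix $p>1$ and $R\ge25$ such that $\eta:=\beta(1-1/R)(\gamma/2+\eps)>1$.

By (P1), among $\mu$ consecutive generations of a chain at least $(1-1/R)\mu-1$ parts are regular. Iterating the bound above, the parts $Q$ in the statement satisfy
\[
\sum|Q|\ \le\ \alpha^{1-p}\sum|Q|^p\ \le\ \alpha^{1-p}\rho^{(1-1/R)\mu-1}|Q_0|^p\ \le\ \rho^{-1}\sigma^{-(p-1)(\eta-1)}|Q_0| .\qedhere
\]
\end{proof}

For the rest of this section, fix $\eps>0$, the corresponding $R$ and $\delta$, and an integer $G\ge3$. Put
\[
J=G^2,\qquad\sigma=\lceil n^{1/J}\rceil,\qquad K=\log_3\sigma,\qquad\mu=\lceil(\gamma/2+\eps)K\rceil .
\]
We assume that $n$ is large in terms of $\eps$ and $G$. Implied constants may depend on $\eps$ and $G$, but not on $n$ or the trees.

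We define nested partitions of $\Lv$ into intervals, called \emph{$j$-blocks}. The only $J$-block is $\Lv$. For $0\le j<J$, we divide each $(j+1)$-block into $j$-blocks with sizes in $[\sigma^j,3\sigma^j)$, whose endpoints split no part of size at most $\sigma^j$. To do so, note that the $(j+1)$-block has at least $\sigma^j$ elements and is a union of maximal parts of size at most $\sigma^j$. Collect these parts from left to right, close a group as soon as its size reaches $\sigma^j$, and add any remainder to the last group. The $0$-blocks are the singletons.

\begin{lemma}\label{lem:blocks}
Blocks of all levels have cut number $O(1)$. Fix $1\le j\le J$. For an endpoint $x$ of a $(j-1)$-block, let $\kappa(x)$ be the number of parts of size at most $\sigma^j$ split by $x$. Call $x$ \emph{good} if $\kappa(x)\le\mu$. Then:
\begin{enumerate}
\item[(i)] the initial piece of a $j$-block that ends at $x$ has cut number at most $\kappa(x)+O(1)$;
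\item[(ii)] $\kappa(x)\le\gamma K+3$, and $\kappa(x)=0$ at the endpoints of $j$-blocks;
\item[(iii)] in each $j$-block, all but $O(\sigma^{1-\delta})$ of these points $x$ are good.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:interval}(i), a point splits $O(1)$ parts $Q$ with $\sigma^j<|Q|\le3\sigma^j$. So Lemma~\ref{lem:interval}(ii) gives the first assertion and (i). All parts split by $x$ are larger than $\sigma^{j-1}$, and $1+2/R\le1.08<\gamma$. This gives (ii).

The maximal parts of size at most $\sigma^j$ partition each $j$-block. If $x$ is not good, it splits a part $Q$ with $|Q|>\sigma^{j-1}$ that lies $\mu$ generations below one of them. Such a $Q$ is split by at most $2|Q|/\sigma^{j-1}$ endpoints of $(j-1)$-blocks. Now (iii) follows from Lemma~\ref{lem:typical} with $\alpha=\sigma^{j-1}$.
\end{proof}

\subsection{Stretches of the Target}
We use the heavy path decomposition~\cite{ST83} of $\T'$. At each inner vertex, declare a child with the most leaves \emph{heavy} and the other child \emph{light}. A \emph{heavy path} is a maximal path descending through heavy children. Draw $\T'$ in the plane with the heavy children on the right. The leaves below $v$ then occupy an interval $(a_v,b_v]$ of positions, and we write $|v|=b_v-a_v$. The number $b_v$ is constant along a heavy path.

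Let $1\le j\le J$ with $n\ge\sigma^{j+G}$. A \emph{$j$-fork} is a vertex whose two children both have at least $\sigma^{j+G}$ leaves. A \emph{$j$-stretch} starts at the root or at a child of a $j$-fork, and descends through heavy children until it first meets a $j$-fork or a leaf. Its ends, which may coincide, are its \emph{top} and its \emph{bottom}. Every $v$ with $|v|\ge\sigma^{j+G}$ lies on exactly one $j$-stretch. A vertex on no $j$-stretch \emph{hangs from} one: it lies in the subtree of the light child of a vertex of that stretch other than the bottom.

\begin{lemma}\label{lem:labels}
Each vertex that is a $j$-fork for some $j$ can be labelled by one such $j$, so that the following holds for all $j$. If a downward path steps $J$ times from a $j$-fork to its heavy child, then one of these forks has the label $j$.
\end{lemma}

\begin{proof}
We pass a queue containing $1,\dots,J$ down the tree. The label of $w$ is the first $j$ in its queue for which $w$ is a $j$-fork. The heavy child of a labelled vertex receives the queue with that label moved to the back. Every other child receives the queue unchanged.

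Along a downward path, $j$ moves backwards only at a heavy step from a fork labelled $j$. It moves forwards at each heavy step from a $j$-fork with another label. This can happen at most $J-1$ times without a backward move in between.
\end{proof}

\begin{definition}
A level $j\in\{1,\dots,J\}$ is \emph{exceptional} for a vertex $v$ of $\T'$ in each of the following cases.
\begin{enumerate}
\item[(E1)] $|v|<\sigma^{j+G}$.
\item[(E2)] (E1) fails, and at least one of $|u|-|v|$ and $|v|-|w|$ lies in $(\sigma^{j-1},\sigma^{j+1}]$. Here $u$ and $w$ are the top and the bottom of the $j$-stretch through $v$.
\item[(E3)] The heavy path through $v$ starts at the light child of a vertex labelled $j$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:exceptional}
Let $i\ge0$ be minimal with $|v|\le\sigma^i$. At most $5G+10$ of the levels $j\le i$ are exceptional for $v$.
\end{lemma}

\begin{proof}
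Case (E1) accounts for at most $G+1$ of these levels, and (E3) for at most one. For the levels where (E1) fails, let $d_j$ be the difference $|v|-|w|$ at level $j$. Let $j<j'$ be two such levels. Every $j'$-fork is a $j$-fork. So either the two stretches through $v$ have the same bottom, or the longer one passes the light child of a $j$-fork. That is, $d_{j'}=d_j$ or $d_{j'}\ge\sigma^{j+G}$.

If both $d_j$ and $d_{j'}$ lie in their ranges from (E2), it follows that $j'\le j+1$ or $j'\ge j+G-1$. So among any $G-1$ consecutive levels, at most two are exceptional because of the bottom. This gives at most $2\lceil J/(G-1)\rceil=2G+4$ levels. The same argument applies to the top.
\end{proof}

\subsection{Refining a Matching}
An \emph{arrangement of level $j$} is an ordering of the $j$-blocks. We write the blocks in this order on the positions $1,\dots,n$. For a vertex $v$ of $\T'$, let $S_v^j$ be the union of the $j$-blocks whose last position lies in $(a_v,b_v]$. An arrangement of level $0$ is a matching of the leaves of $\T$ and $\T'$, under which $\down v$ corresponds to $S_v^0$.

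\begin{prop}\label{prop:refine}
For every arrangement of level $j\ge1$ there is an arrangement of level $j-1$ such that all vertices $v$ of $\T'$ satisfy
\[
\lambda\big(S_v^{j-1}\sd S_v^j\big)\le
\begin{cases}
18K+O(1)&\text{if $j$ is exceptional for $v$,}\\
(\gamma+2\eps)K+O(1)&\text{otherwise.}
\end{cases}
\]
\end{prop}

\begin{proof}
Put $s=\sigma^j$. The words block, fork and stretch refer to level $j$. The $(j-1)$-blocks are called \emph{atoms}; their sizes lie in $[s/\sigma,3s/\sigma)$. Sizes and positions always count leaves.

List the atoms block by block according to the given arrangement, keeping their order inside each block. This is the \emph{old list}. A \emph{run} is a sequence of consecutive atoms of the old list. Each boundary between atoms of the old list has a value $\kappa$ from Lemma~\ref{lem:blocks}, which is zero at block boundaries. Let $\langle x\rangle$ be the last atom boundary of the old list at or before position $x$.

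Suppose that $X$ is a disjoint union of $O(1)$ runs and that $|X\sd S_v^j|=O(s)$. Then $X\sd S_v^j$ is the symmetric difference of $O(1)$ whole blocks and of one initial piece of a block for each end of a run. By~\eqref{eq:subadd} and Lemma~\ref{lem:blocks},
\begin{equation}\label{eq:cost}
\lambda(X\sd S_v^j)\le\sum_{x\text{ end of a run of }X}\kappa(x)+O(1).
\end{equation}

If $n<\sigma^{j+G}$, we take the old list as the new arrangement. Then $j$ is exceptional for all $v$, each $S_v^{j-1}$ is one run, and~\eqref{eq:cost} suffices. From now on, let $n\ge\sigma^{j+G}$. We modify the list in steps.

\smallskip
\noindent\emph{Normal intervals.}
The \emph{segment} of an interval $(a,b]$ is the sequence of atoms whose last position in the current list lies in $(a,b]$. The segment of a vertex $v$ is that of $(a_v,b_v]$. We call the interval, or the vertex, \emph{normal with shift} $\theta$ if its segment is a concatenation $ABC$ with these properties.
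\begin{enumerate}
\item[(N1)] $A$ is a nonempty run that ends at a block boundary. It stands $\theta$ positions to the left of its place in the old list.
\item[(N2)] $B$ is empty or is a run that starts at a block boundary. Moreover, $\theta<s$, and $\omega:=|B|-\theta$ lies in $[0,4s]$.
\item[(N3)] $C$ consists of at most two runs, and $|C|\le8s$.
\end{enumerate}
In this case $|B|<5s$ and $\theta\ge-4s$. The run $A$ starts at $\langle a+\theta\rangle$ in the old list, and it reaches at least position $b-15s$ in the current list. If $a\le a'\le b-20s$, then $(a',b]$ is also normal, with the same $B$, $C$ and $\theta$.

\smallskip
\noindent\emph{Exchanges.}
Let $(a,b]$ be normal and let $a\le q\le b-30s$. Pick a block boundary of $A$ whose current position lies in $[q,q+3s]$. Pick a run $B'$ that starts there and has $|B'|<\omega+s$; it is contained in $A$. The \emph{exchange at $q$} swaps $B$ and $B'$ in the list. Afterwards $(q+8s,b]$ is normal, with $B'$ in place of $B$, with the same $C$ and $\omega$, and with the shift
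\[
\theta+|B'|-|B|=|B'|-\omega .
\]
The exchange only permutes atoms lying within $(q,b]$. So it does not change the \emph{set} of atoms in the segment of an interval that contains $(q,b]$ or is disjoint from it.

An exchange is \emph{emptying} if $B'$ is empty. It is \emph{fresh} if $\omega\le|B'|<\omega+s$, so that the new shift lies in $[0,s)$. The run $B'$ in a fresh exchange will be specified below.

\smallskip
\noindent\emph{The procedure.}
First move an initial run $B$ of size $\theta\in[0,s)$ to the end of the list. This makes the root normal with shift $\theta$, with $\omega=0$, and with $C$ empty. We count this as a fresh exchange too.

Now treat the stretches from the root downwards. When a stretch with top $u$ and bottom $w$ is reached, $u$ is normal with a shift in $[0,s)$. We do the following.
\begin{enumerate}
\item Suppose that $|u|-|w|=a_w-a_u$ exceeds $\sigma s$. Make an emptying exchange at $a_u$. If $w$ is a fork, follow it by a fresh exchange at $a_w-8s$.
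\end{enumerate}
If $w$ is a leaf, the stretch is finished. Otherwise, whether or not step (1) applied, $w$ is now normal with a segment $ABC$ and a shift $\theta\in[0,s)$. Let $w_0$ be its light child and $w_1$ its heavy child.
\begin{enumerate}
\item[(2)] If $w$ does not have the label $j$, then $w_1$ is normal with the same $B$, $C$ and $\theta$. The segment of $w_0$ is a run inside $A$. Cut from it a final piece that starts at a block boundary and has size in $[s,4s]$. With this piece as its middle term and an empty third term, $w_0$ is normal with shift $\theta$.
\item[(3)] If $w$ has the label $j$, make a fresh exchange at $a_{w_1}-8s$. Then $w_1$ is normal with the new shift. The segment of $w_0$ has the form $A_0BA_1$, where $A_0$ and $A_1$ are runs, $A_0$ ends at a block boundary, and $|B|+|A_1|\le8s$. With the last block of $A_0$ as its middle term and $BA_1$ as its third term, $w_0$ is normal with the earlier shift $\theta$.
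\end{enumerate}
All tops and forks have at least $\sigma^Gs$ leaves, so there is room for these operations. In both cases $w_0$ and $w_1$ are normal with shifts in $[0,s)$, and the procedure continues. The third term $C$ is constant along a heavy path. It is empty unless that path starts at the light child of a fork labelled $j$.

\smallskip
\noindent\emph{Choice of the fresh exchanges.}
Every top and every fork receives its shift from one fresh exchange, and we say that this exchange \emph{serves} it. Which exchange serves a vertex depends only on $\T'$ and its labels. The vertices served by one exchange are reached from the highest of them by downward paths with no heavy step at a fork labelled $j$. By Lemma~\ref{lem:labels}, such a path makes at most $J-1$ heavy steps at forks. It also makes at most $\log_2n$ light steps. Its sequence of steps at forks determines the stretch in which it ends. So one exchange serves at most $2J(1+\log_2n)^J$ vertices.

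We choose $B'$, with resulting shift $\theta'$, so that the right end of $B'$ is good and $\langle a_v+\theta'\rangle$ is good for every vertex $v$ served. To see that this is possible, note that there are at least $\sigma/3-1$ candidates for $B'$, and that their sizes differ pairwise by at least $s/\sigma$. For each requirement, the point in question ranges over $O(1)$ blocks, and at most three candidates give the same point. By Lemma~\ref{lem:blocks}(iii), altogether only $O(\sigma^{1-\delta}\log^Jn)$ candidates are excluded. This is $o(\sigma)$, since $\sigma\ge n^{1/J}$.

With these choices, the runs $A$ and $B$ of every top and every fork have the following property:
\begin{equation}\label{eq:good}
\text{the left end of $A$ and the right end of $B$ are good.}
\end{equation}
Only the middle terms created for $w_0$ need a comment. In step (2), the right end is $\langle a_{w_1}+\theta\rangle$, which is good because $w_1$ is a top with shift $\theta$. In step (3), it is a block boundary.

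\smallskip
\noindent\emph{The estimates.}
The final list is our arrangement of level $j-1$. Let $v$ lie on, or hang from, the stretch with top $u$ and bottom $w$. All exchanges made after step (1) for this stretch take place within $(a_w,b_w]$ or outside $(a_u,b_u]$. So $S_v^{j-1}$ is the union of the segment of $v$ just after that step.

At that moment the segment of $u$ consists of at most eight runs: it had at most four, and each exchange adds at most two. Apart from atoms of total size $O(s)$, its atoms stand within $O(s)$ of their old positions. Hence $S_v^{j-1}$ is a union of at most eight runs, and $|S_v^{j-1}\setminus S_v^j|=O(s)$. Both sets have size $|v|+O(s)$, so $|S_v^{j-1}\sd S_v^j|=O(s)$. By~\eqref{eq:cost} and Lemma~\ref{lem:blocks}(ii), the cut number of this symmetric difference is at most $16\gamma K+O(1)\le18K+O(1)$.

Now suppose that $j$ is not exceptional for $v$. Then $v$ lies on the stretch, and $C$ is empty. Since (E2) fails, there are two cases.
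\begin{itemize}
\item One of $|u|-|v|$ and $|v|-|w|$ is at most $s/\sigma$. If it is the latter, then $w$ is a fork, because $|v|\ge\sigma^Gs$. So $S_v^{j-1}$ differs by at most one atom from the set $A\cup B$ of a top or a fork. An atom has cut number $O(1)$. Two ends of these runs are block boundaries, and the other two are good by~\eqref{eq:good}. Thus~\eqref{eq:cost} gives the bound $2\mu+O(1)=(\gamma+2\eps)K+O(1)$.
\item Both differences exceed $\sigma s$. Then step (1) applied. After the emptying exchange, the segment of $v$ is a single run ending at a block boundary. A subsequent exchange at $a_w-8s\ge a_v$ does not change its set of atoms. Thus~\eqref{eq:cost} and Lemma~\ref{lem:blocks}(ii) give the bound $\gamma K+O(1)$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Start from the unique arrangement of level $J$, and apply Proposition~\ref{prop:refine} for $j=J,\dots,1$. The result is a matching of the leaves. Let $v$ be a vertex of $\T'$, and let $i$ be minimal with $|v|\le\sigma^i$. Then $i\le J$, and $S_v^i$ is empty or a single $i$-block, so $\lambda(S_v^i)=O(1)$. By~\eqref{eq:subadd} and Lemma~\ref{lem:exceptional},
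\[
\lambda(S_v^0)\le\lambda(S_v^i)+\sum_{j=1}^i\lambda\big(S_v^{j-1}\sd S_v^j\big)\le(\gamma+2\eps)JK+18(5G+10)K+O(1).
\]
Since $J=G^2$ and $JK=\log_3n+o(1)$, we obtain
\[
\E^*(\T,\T')\le\Big(\gamma+2\eps+\frac{18(5G+10)}{G^2}\Big)\log_3n+O(1).
\]
This holds for every $\eps>0$ and every $G\ge3$, uniformly in the trees, which proves the claim.
\end{proof}

\section{Concluding Remarks}

The results of~\cite{BBM15} favour the hierarchical format when it is compared directly with the train track. By Theorem~\ref{thm:main}(c) and Remark~\ref{rk:HT}, the advantage is at most an additive $O(\log\log n)$ in the exponent once all source trees compete. By Theorem~\ref{thm:main}(a), no binary format improves on the leading term of the train track.

Our containments hold for all leaf spaces. The non-containments use $\dim V_\ell\ge r$, through Proposition~\ref{prop:rank}.

\subsection{Open Questions}
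The best target is determined here to first order. For the worst target, the constant lies between $1$ and $\gamma$.

\begin{question}
Is $\E^*(\T,\T')\le(1+o(1))\log_3n$ for all pairs of trees on $n$ leaves?
\end{question}

The error term in Theorem~\ref{thm:main}(a) comes from the top of the tree and from the rounding between the layers in Proposition~\ref{prop:hard}.

\begin{question}
Is $\min_{\T'}\max_\T\E^*(\T,\T')=\log_3n+O(1)$?
\end{question}

\end{document}
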